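# Every monotone average other than the sample mean escapes some barren plateau

Claude

*Autonomous unpublished manuscript*

**Abstract.** Post-processing cannot undo the exponential concentration of measurement outcomes, and this has been used to argue that sample-based losses such as CVaR do not help on a barren plateau. We determine how far that argument extends when commuting terms are evaluated on the same shots. Our main setting is randomly initialized parameter-shift descent on one layer of $X$ rotations, with a normalized diagonal Hamiltonian made of polynomially many Pauli strings of linear weight. Fix a symmetric, monotone function of $N$ sampled energies that is exact on constant samples. Unless it is the sample mean, we construct such a Hamiltonian on which it reaches the ground energy, to inverse-polynomial error, in polynomial time. The sample mean stays on every such plateau for exponentially many steps at learning rates up to $\sqrt N/100$, and the constant $1/100$ cannot be replaced by $2\pi$. For the sample mean we also prove an exponential lower bound for any circuit that uses each angle in one Pauli rotation, measured by a POVM with any number of bounded outcomes. This bound assumes a concentrated loss, a single-shot variance that is typically at least inverse-polynomial, and polynomially small steps. The outcome probabilities need not concentrate.

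## I. Introduction

Anyone who has run a variational algorithm on a diagonal Hamiltonian has shared shots: the qubits are measured once, and every term is read off the same bit string. This paper is about what that habit does to the theory of barren plateaus.

A model has a barren plateau when its loss has exponentially small variance over random parameters [2,3]. Typical loss differences then take exponentially many shots to resolve [4]. Aghaei Saem, Tafreshi, Holmes and Thanasilp [1] turned this into a statement about the data that an optimizer receives. Suppose a POVM has polynomially many elements and exponentially concentrated outcome probabilities. They show that polynomially many outcomes are then indistinguishable from parameter-independent noise, however they are processed. They deduce that gradient descent with separate shots for each Pauli term is indistinguishable from a random walk.

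Ref. [1] argues further that a joint measurement of commuting terms can be treated as a collection of two-outcome POVMs. It also argues that a more elaborate loss estimator, such as CVaR [5], will not rescue a model that concentrates under ordinary training. It leaves open the case of exponentially many outcomes, and asks whether some choice of POVM could change the conclusion.

We study the following question: *if every term of a loss concentrates, but the terms share their shots, which estimators are still defeated by the plateau?*

We answer it for the type of model simulated in Ref. [1], namely one layer of $X$ rotations with a linear combination of global $Z$ strings. The estimators we consider are the monotone averages of a fixed number of shots, defined below. Every one of them except the sample mean trains some model of this type in polynomial time (Theorem 1). The sample mean trains none of them when its steps are below an absolute constant (Theorem 2).

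Two examples mark the limits of further improvement. CVaR can leave a plateau even when any prescribed finite number of energy moments concentrate (Proposition 1). The sample mean itself can leave at one larger constant step size (Proposition 2).

We then turn to general measurements. Under the conditions in the abstract, no POVM helps ordinary parameter-shift descent, however many outcomes it has (Theorem 3). For this optimizer and under these conditions, that settles the case left open in Ref. [1].

Nonlinear losses have been studied before. The Gibbs objective [6] and its tilted generalization [7] reshape the landscape, and Ref. [7] finds that strong tilting moves the difficulty into the sampling cost. Losses of bounded sensitivity inherit the plateau of the expectation values they are built from [8]. Closest in spirit is the work of Ma and Li [9], who show that an objective is the expectation of a fixed observable exactly when it is affine. That marks the limit of a proof technique, whereas Theorem 1 proves that finite-shot training succeeds.

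Statistical-query lower bounds [10] concern algorithms that see only approximate expectation values. It is known in classical learning that minibatches can reveal more [11]. Parameter-dependent gradient noise has also been studied through diffusion approximations [12,13]. Our lower bounds apply to the discrete algorithm over exponentially long times.

## II. Framework

A circuit prepares $\rho(\theta)$ with $\theta\in\mathbb T^p=(\mathbb R/2\pi\mathbb Z)^p$. One shot of a fixed POVM returns a label in $[-1,1]$. The loss $L(\theta)$ is the mean label, and $\bar L$ is its average over uniform $\theta$.

**Training.** The initial point $\theta^{(0)}$ is uniform. In each step we collect independent batches $\mathcal S_k^\pm$ of $N$ labels at the $2p$ *shifts* $\theta\pm\frac\pi2\hat e_k$. We then update all angles by the parameter-shift rule [14]:
$$
\theta_k\leftarrow\theta_k-h_k,\qquad h_k=\frac\eta2\left[\Phi(\mathcal S_k^+)-\Phi(\mathcal S_k^-)\right]. \tag{1}
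$$
Here $\eta$ is the learning rate and $\Phi$ is the loss estimator. We write $\sigma=\eta/\sqrt N$.

**Estimators.** A *monotone average* is a map $\Phi:[-1,1]^N\to[-1,1]$ that is symmetric, is nondecreasing in each argument, and satisfies $\Phi(e,\dots,e)=e$. Examples are the sample mean, the median, trimmed means, the minimum and the empirical tilted loss. Another is $\mathrm{CVaR}_\gamma$, the mean of the $\lceil\gamma N\rceil$ lowest labels.

**The one-layer model.** Here $p=n$ and the state is $\bigotimes_{k=1}^n e^{-i\theta_kX/2}|0\rangle$. A computational-basis measurement gives independent bits, and bit $k$ equals $1$ with probability $q_k=\sin^2(\theta_k/2)$. The label of a bit string is its energy under a diagonal Hamiltonian
$$
H=\bar L\,\mathbb 1+\sum_{S\ne\emptyset}c_SZ_S,\qquad \|H\|\le1 .
$$
For a constant $a>0$, call a family of such Hamiltonians *$a$-global* if it has polynomially many terms and each has $|S|\ge an$. Since $\langle Z_S\rangle=\prod_{k\in S}\cos\theta_k$ has variance $2^{-|S|}$, the POVM of every term is exponentially concentrated. With separate shots for each term, Corollary 2 of Ref. [1] applies.

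*What sharing changes.* A product of concentrated terms need not be concentrated. For example, $H=\frac12(Z_1\cdots Z_n+Z_1\cdots Z_{n-1})$ has $H^2=\frac12(\mathbb 1+Z_n)$. The size of the shot noise therefore reveals information about $\theta_n$. Even for the sample mean, the steps in Eq. (1) are then distinguishable from parameter-independent noise. The issue is whether the optimizer can profit from this.

## III. Exponential concentration with shared shots

We state the results informally here. The appendices contain the formal statements and proofs.

**Theorem 1 (Escape, informal).** *Fix $N$ and a monotone average $\Phi$ other than the sample mean. There is a $\frac16$-global family of Hamiltonians whose ground energy lies a constant below $\bar L$, and on which one-layer training with $\Phi$ succeeds. With a small inverse-polynomial learning rate, it comes within $2n^{-3}$ of the ground energy in polynomially many steps, with probability $1-O(1/n)$.*

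The idea is that any such $\Phi$ prefers some energy distribution $P$ to another distribution $Q$ with the same mean. Our Hamiltonian uses global parities of half of the qubits as coins. The coins select one of the other qubits, and the energy is drawn from $P$ or $Q$ according to its value. The mean cannot see this qubit, but $\Phi$ feels a local field on it. These fields steer the state into the narrow region where the true gradient takes over.

**Theorem 2 (No escape for the sample mean, informal).** *Take any $a$-global family in the one-layer model, with $N$ polynomial and $\eta\le\sqrt N/100$. With probability exponentially close to one, training with the sample mean keeps the loss exponentially close to $\bar L$ for exponentially many steps.*

Together the two theorems give a characterization.

**Corollary 1.** *For a monotone average $\Phi$ of a fixed number of shots, the following are equivalent.*

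1. *$\Phi$ is the sample mean.*
2. *For every global family and every $\eta\le1/100$, polynomially many steps of one-layer training with $\Phi$ leave the loss at $\bar L+o(1)$ with probability $1-o(1)$.*

In practice CVaR is used with a growing number of shots. One might also hope to certify its failure by checking a few powers of $H$. The next example addresses both points.

**Proposition 1 (CVaR, informal).** *Fix $\gamma\in(0,1)$ and $K\ge1$. There is a family for which $H,H^2,\dots,H^K$ are all global and the following holds for every $N$ above a constant. With high probability, one-layer $\mathrm{CVaR}_\gamma$ training with a small inverse-polynomial learning rate runs a circuit of energy $\bar L-\Omega(1)$ within polynomially many steps.*

The random-walk result of Ref. [1] holds at every learning rate. With shared shots, a restriction like the one in Theorem 2 is necessary.

**Proposition 2 (A resonant learning rate, informal).** *There is a global family on which one-layer training with the sample mean, $N=1$ and $\eta=2\pi$ comes within $2n^{-3}$ of the ground energy in polynomially many steps, with high probability. This energy lies a constant below $\bar L$.*

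Finally, the failure of the sample mean extends well beyond the one-layer model.

**Theorem 3 (Arbitrary POVMs, informal).** *Let each of polynomially many angles occur in one Pauli rotation of an otherwise arbitrary circuit, and let the POVM have any number of outcomes. Suppose that $L$ has exponentially small variance, and that the single-shot variance is at least $v=1/\mathrm{poly}(n)$ outside an exponentially small set of parameters. Let $N$ and $1/\eta$ be polynomial, with $\sigma$ below a fixed inverse polynomial in $p/v$. Then, with probability exponentially close to one, training with the sample mean stays on the plateau for exponentially many steps.*

The reason is a conservation law. The two shifts of $\theta_k$ differ by $\pi$, so
$$
\rho(\theta+\tfrac\pi2\hat e_k)+\rho(\theta-\tfrac\pi2\hat e_k)\quad\text{does not depend on }\theta_k. \tag{2}
$$
On the plateau, the variance of $h_k$ may depend strongly on every angle except $\theta_k$ itself. A driftless diffusion with this property preserves the uniform distribution. The work lies in showing that the errors of the discrete algorithm do not accumulate over exponentially many steps.

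## IV. Practical guidelines

These results suggest three additions to the procedure of Ref. [1].

1. If the estimator is nonlinear in the sampled energies, test the spectral projectors of $H$ for concentration. Testing the Pauli terms is insufficient. For CVaR, so is testing any fixed number of moments.
2. If the estimator is the sample mean, and the circuit and shot variance satisfy the conditions of Theorem 3, a small loss variance already implies failure at small steps. Changing to another POVM that meets those conditions does not help.
3. When shots are shared, include the step size in any claim of untrainability.

*Subtlety regarding the theorems of Ref. [1].* Our examples do not contradict them. In Theorem 1 the energy measurement has a constant number of outcomes, but some outcome probabilities fluctuate at order $n^{-1/2}$. What fails is the passage from the POVMs of the individual terms to their joint measurement.

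*Subtlety regarding usefulness.* The Hamiltonians are engineered and classically easy, and the polynomial exponents are large and unoptimized. They rule out a general no-go theorem. They give no evidence that CVaR helps on a typical problem.

## V. Discussion

For one-layer models with shared shots and small steps, concentration of every term guarantees failure for exactly one monotone average, the sample mean. That failure is more general than the indistinguishability argument suggests. The samples may carry plenty of information about the parameters, and gradient descent still cannot use it.

Two questions remain. Theorem 2 needs no lower bound on the shot variance and tolerates constant steps, and we do not know whether Theorem 3 can be strengthened in the same way. It would also be interesting to find a naturally occurring Hamiltonian on which the mechanism of Theorem 1 operates.

## Appendix A: Monotone averages

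For a law $W$ on levels $-1=e_1<\dots<e_s=1$, put $F(W)=\mathbb E\,\Phi(Y_1,\dots,Y_N)$ with the $Y_i$ independent of law $W$. This is a polynomial of degree at most $N$ in the probabilities. Write $\delta$ for the point mass at $-1$.

The first part of the next proof is Halmos's argument for the uniqueness of symmetric unbiased estimators [15].

**Lemma 1.** *Let $\Phi$ be a monotone average other than the sample mean. There are levels as above, and laws $P$ and $Q=P+\Delta$ with full support, dyadic probabilities and equal means, such that*
$$
\frac{d}{dc}F\left(\tfrac12\delta+\tfrac12(P+c\Delta)\right)>0\qquad\text{for all }c\in[0,1].
$$

*Proof.* If $\Phi$ agreed with the sample mean at all dyadic points, monotonicity would force agreement everywhere. So we may take the levels to be a dyadic grid, with at least $N+1$ points, on which the two differ.

Suppose that $F(W)$ depends only on the mean of $W$. Restricting to laws on $\{-1,1\}$ shows that it is a polynomial of degree at most $N$ in that mean. This polynomial fixes every level, so it is the identity. Hence $\Phi$ and the sample mean define the same homogeneous polynomial
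$$
\sum_{i_1,\dots,i_N}\Phi(e_{i_1},\dots,e_{i_N})W_{i_1}\cdots W_{i_N}.
$$
Both are symmetric, so they agree on the grid. This is a contradiction.

The space $\{\Delta:\sum_i\Delta_i=\sum_ie_i\Delta_i=0\}$ has a basis of integer vectors. For some basis vector $\Delta$, the polynomial $\partial_\Delta F$ is therefore not identically zero on the simplex. The points $\frac12\delta+\frac12P$, with $P$ dyadic and of full support, are dense in an open subset of the simplex. So $\partial_\Delta F\ne0$ at one of them. Replace $\Delta$ by $\pm2^{-j}\Delta$, with the appropriate sign and $j$ large. ∎

## Appendix B: Escape from the plateau

Throughout this appendix $n$ is a large power of two and $d=n/2$.

### 1. The Hamiltonian

The construction takes the following inputs:

- a constant integer $\ell\ge1$, for which we set $\alpha=2^{-\ell}$;
- a constant number of levels $-1=e_1<\dots<e_s=1$;
- laws $P$ and $Q=P+\Delta$ with a common mean $\bar e$, whose probabilities are multiples of $2^{-b}$ for some $b=O(\log n)$.

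Choose maps $\lambda_0,\lambda_1$ from $\{0,1\}^b$ to the levels that send the uniform distribution to $P$ and $Q$ respectively.

Let $R=7\log_2d+b$. Choose matrices $B\in\mathbb F_2^{R\times d}$ and $C_1,\dots,C_{d^6}\in\mathbb F_2^{\ell\times d}$ with two properties.

1. In each matrix, every nonempty sum of rows has weight at least $d/3$.
2. For every $x\neq0$, the fraction of indices $u$ with $C_ux=0$ is within $n^{-2}$ of $\alpha$.

This is the usual random construction of good codes and small-bias sets (compare Ref. [16]). By Hoeffding's inequality, uniformly random matrices violate the first property with probability at most $\mathrm{poly}(d)\,e^{-d/18}$. They violate the second with probability at most $2^{d+1}e^{-d^2/8}$.

Split the qubits into $d$ *data* qubits with bits $x$ and $d$ *coin* qubits with bits $y$. Read $z=By$ as a triple $(u,j,w)\in[d^6]\times[d]\times\{0,1\}^b$, and define
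$$
H(x,y)=\begin{cases}-1&\text{if }C_ux=0,\\ \lambda_{x_j}(w)&\text{otherwise.}\end{cases} \tag{B1}
$$
The ground energy is $-1$, and every string with $x=0$ attains it.

Call $\theta$ *good* if at most $d/6$ coin angles lie within $\pi/32$ of $\{0,\pi\}$. With indices running over the data qubits, put
$$
c=\frac1d\sum_iq_i,\qquad f=\prod_i(1-q_i),\qquad f_k=\prod_{i\ne k}(1-q_i).
$$
Then $c+f\le1$, because $c=\mathbb E|x|/d\le\Pr[x\ne0]$. On the triangle $c,f\ge0$, $c+f\le1$, define the probability law
$$
W(c,f)=\alpha\delta+(1-\alpha)\left[f\delta+(1-c-f)P+cQ\right].
$$

**Lemma 2.** *(a) The Hamiltonian $H$ is $\frac16$-global. So is any power $H^\nu$ with $\sum_i\Delta_ie_i^\nu=0$.*

*(b) At a good point, the law $W_\theta$ of the energy satisfies*
$$
W_\theta=W(c,f)+O(n^{-2}),\qquad \partial_{q_k}W_\theta=(1-\alpha)\left[\frac\Delta d+f_k(P-\delta)\right]+O(n^{-2}) \tag{B2}
$$
*for every data qubit $k$. The energy laws at the two shifts of a coin angle differ by $e^{-\Omega(n)}$.*

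*(c) We have $\bar L=-1+(1-\alpha)(1+\bar e)+O(n^{-2})$. At a good point, $L=\bar L-(1-\alpha)(1+\bar e)f+O(n^{-2})$.*

*Proof.* (a) Expand $H$ in characters of $(x,z)$. For each of the $2^R$ values of $z$, it depends on at most $\ell+1$ parities of $x$. So there are at most $2^{2R+\ell+1}=\mathrm{poly}(n)$ terms.

A term with a nontrivial character of $z$ acts on at least $d/3$ coin qubits. The remaining terms add up to the average of $H$ over $z$. Since $P$ and $Q$ have the same mean, this average is
$$
\bar e-(1+\bar e)\,\mathbb E_u\mathbf 1[C_ux=0].
$$
Its nonconstant terms correspond to sums of rows of a single $C_u$, so they act on at least $d/3$ data qubits. The same argument applies to $H^\nu$.

(b) At a good point, every nontrivial character of $z$ has expectation at most $\cos(\pi/32)^{d/6-1}$ in absolute value, even after one angle is shifted. Hence $z$ is within $e^{-\Omega(n)}$ of uniform, and it is independent of $x$. This proves the claim about coin angles.

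For fixed $x$ and uniform $z$, the energy has law $t\delta+(1-t)(P+|x|\Delta/d)$. Here $t=1$ if $x=0$, and $t=\alpha+O(n^{-2})$ otherwise. This law equals $W(|x|/d,\mathbf 1[x=0])+O(n^{-2})$. Averaging over $x$ gives the first estimate in (B2). Both $W_\theta$ and $W(c,f)$ are affine in $q_k$, so subtracting the cases $q_k=1$ and $q_k=0$ gives the second.

(c) Take means in (B2). The average $\bar L$ is the loss when all angles equal $\pi/2$, which is a good point with $f=2^{-d}$. ∎

### 2. Convergence

At the two shifts of $\theta_k$ we have $q_k=(1\pm\sin\theta_k)/2$. Therefore
$$
\mathbb E[h_k\mid\theta]=\eta\,\Gamma_k\sin\theta_k, \tag{B3}
$$
where $2\Gamma_k$ is the average of $\partial_{q_k}F(W_\theta)$ as $q_k$ ranges between these two values. That interval is centred at $1/2$.

**Lemma 3.** *Fix constants $\kappa>0$ and $f_*\in(0,1]$. Let $0<\eta\le n^{-15}$ and $T=\lceil n^6/\eta\rceil$. Suppose that $|h_k|\le\eta$ always. Suppose also that, at every good point with $\max_kf_k\le f_*$,*

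- *Eq. (B3) holds with $\Gamma_k\ge\kappa/n$ for all data qubits, and*
- *$|\mathbb E[h_k\mid\theta]|\le\eta e^{-\Omega(n)}$ for all coin qubits.*

*Then the following holds with probability $1-O(1/n)$. If $f_*=1$, then $f\ge1-n^{-3}$ at step $T$. If $f_*<1$, then some iterate up to step $T$ is good and has $\max_kf_k>f_*$.*

*Proof.* Put $\zeta=n^{-4}$. With probability $1-O(1/n)$, every data angle starts with $\cos\theta_k\ge-1+2\zeta$. Each coin angle starts within $\pi/16$ of $\{0,\pi\}$ with probability $1/8$. Except with probability $e^{-\Omega(n)}$, at most $d/6$ of them do. Assume both events.

Let $t_*$ be the first time at which $\theta$ is not good or $\max_kf_k>f_*$, capped at $T$. Form martingales by summing the centred versions of $h_k$ for coin qubits, and of $h_k\sin\theta_k$ for data qubits. Their increments are at most $2\eta$, and $\eta^2T\le2n^{-9}$. By the maximal Azuma inequality, they all stay within $\zeta/4$ of zero up to time $T$, except with probability $2ne^{-n/256}$. Assume this too.

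Up to time $t_*$, each coin angle moves by at most $\zeta/4+\eta Te^{-\Omega(n)}<\pi/32$. So every iterate up to and including time $t_*$ is good. If $t_*<T$, then $\max_kf_k>f_*$ at that time, which forces $f_*<1$, and we are done.

Suppose $t_*=T$, and let $\xi_t=\cos\theta_k^{(t)}$ for a data qubit $k$. Since $\cos(\theta-h)\ge\cos\theta+h\sin\theta-h^2/2$, we have
$$
\xi_t-\xi_{t'}\ge\frac{\kappa\eta}{n}\sum_{t'\le i<t}(1-\xi_i^2)-\zeta\qquad(t'\le t\le T). \tag{B4}
$$
Taking $t'=0$ gives $\xi_t\ge-1+\zeta$ for all $t$. If also $\xi_i\le1-\zeta$ for all $i<T$, then $1-\xi_i^2\ge\zeta$. In that case (B4) gives $2\ge\kappa n-\zeta$, which is false for large $n$.

Hence $\xi_{t'}>1-\zeta$ for some $t'$, and (B4) gives $\xi_T\ge1-2\zeta$. At step $T$ we thus have $q_k\le\zeta$ for all data qubits, so $f_k\ge f\ge1-n^{-3}$. Both conclusions follow. ∎

### 3. Proof of Theorem 1

**Theorem 1 (formal).** *Fix $N$ and a monotone average $\Phi$ other than the sample mean. There is a $\frac16$-global family, indexed by large powers of two $n$, with ground energy $-1$ and $\bar L\ge-1+\Omega(1)$, such that the following holds. For every $0<\eta\le n^{-15}$ and $T=\lceil n^6/\eta\rceil$, one-layer training with $\Phi$ satisfies*
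$$
\Pr\left[L(\theta^{(T)})\le-1+2n^{-3}\right]\ge1-O(1/n).
$$

*Proof.* Use (B1) with $\ell=1$ and the laws of Lemma 1. Full support gives $\bar e>-1$, so Lemma 2 gives the stated properties of $H$.

Put $G(c,f)=F(W(c,f))$. Since $F$ is a fixed polynomial, (B2) gives
$$
\partial_{q_k}F(W_\theta)=\frac1d\,\partial_cG-f_k\,\partial_fG+O(n^{-2}). \tag{B5}
$$
By the symmetry of $\Phi$,
$$
-\partial_fG=\frac N2\,\mathbb E\left[\Phi(Y,Y_2,\dots,Y_N)-\Phi(-1,Y_2,\dots,Y_N)\right],
$$
where $Y\sim P$ and $Y_i\sim W(c,f)$ are independent. Monotonicity makes this nonnegative.

It is strictly positive when $f<1$. Indeed, raising the arguments from $-1$ to $1$ one at a time raises $\Phi$ from $-1$ to $1$. So $\Phi(1,\mathbf y)>\Phi(-1,\mathbf y)$ for some $\mathbf y\in\{\pm1\}^{N-1}$, and both $P$ and $W(c,f)$ have full support.

By Lemma 1 and compactness, there are constants $\kappa_0,f_0>0$ such that
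$$
\partial_cG\ge\kappa_0\ \text{ when }f\le f_0,\qquad -\partial_fG\ge\kappa_0\ \text{ when }f\le\tfrac12 .
$$
Now average (B5) over the interval in (B3), on which $f=(1-q_k)f_k$.

- If $f_k\le f_0$, the average is at least $\kappa_0/d-O(n^{-2})$.
- If $f_k>f_0$, then $f\le1/2$ on the upper half of the interval, so the average is at least $f_0\kappa_0/2-O(1/n)$.

In both cases $\Gamma_k\ge\kappa/n$ for a constant $\kappa>0$. The condition on coin qubits follows from Lemma 2(b), since $F$ is Lipschitz. Lemma 3 with $f_*=1$ now gives $\Pr[x=0]\ge1-n^{-3}$ in the final state. Since $H(0,y)=-1$, the theorem follows. ∎

## Appendix C: The sample mean in the one-layer model

We first record some facts that hold for any circuit and POVM. Let $V(\theta)$ be the variance of one label, and define
$$
M=V+(L-\bar L)^2\in[0,4],\qquad M_k(\theta)=\tfrac12\left[M(\theta+\tfrac\pi2\hat e_k)+M(\theta-\tfrac\pi2\hat e_k)\right].
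$$
Thus $M$ is the mean of $(\text{label}-\bar L)^2$, which is the expectation of a fixed positive operator.

Let $\Phi$ be the sample mean. Given $\theta$, the steps $h_k$ are independent. Their variances $v_k$ equal $\sigma^2/4$ times the sum of $V$ over the two shifts, so $v_k\le\sigma^2/2$. If $|L-\bar L|\le\tau$ at both shifts, then
$$
|\mathbb Eh_k|\le\eta\tau,\qquad \left|v_k-\tfrac12\sigma^2M_k\right|\le\tfrac12\sigma^2\tau^2. \tag{C1}
$$

**Theorem 2 (formal).** *Let $H$ be $a$-global with $J$ nonidentity terms, and let $N\le\mathrm{poly}(n)$ and $\sigma\le1/100$. Put $\zeta=e^{-an/4000}$. For large $n$ and every $T$, with probability at least $1-(T+1)\,\mathrm{poly}(n)\,\zeta$, one-layer training with the sample mean has $|L-\bar L|\le2J\zeta$ at $\theta^{(0)},\dots,\theta^{(T)}$ and at all their shifts.*

*Proof.* Let $g(t)=1-\frac12\sin^2t$, so that $g\ge\frac12$ and $g(t)\ge|\cos t|$. For each term $Z_S$ of $H$, put
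$$
u_S(\theta)=\prod_{k\in S}g(\theta_k).
$$
Stop the process when some $u_S$ exceeds $\zeta$. Before that time, $|\langle Z_S\rangle|\le2\zeta$ at $\theta$ and at its shifts. Since $|c_S|\le1$, (C1) holds with $\tau=2J\zeta$. We show that $u_S$ is almost a supermartingale.

*One coordinate.* The centred step $\tilde h_k$ is a sum of independent centred terms, each bounded by $\eta/N\le\sigma$. So
$$
\mathbb E\tilde h_k^4\le3v_k^2+\sigma^2v_k\le\tfrac52\sigma^2v_k,
$$
and Cauchy–Schwarz gives $\mathbb E|\tilde h_k|^3\le1.6\,\sigma v_k$.

Write $s_k=\sin^2\theta_k$. We have $|g'|\le\frac12$, $g''(\theta_k)=2s_k-1$ and $|g'''|\le2$. Taylor's theorem gives
$$
\frac{\mathbb E\,g(\theta_k-h_k)}{g(\theta_k)}\le1+\frac{v_kb_k}{2}+\eta\tau,\qquad b_k=\frac{2s_k-1}{1-s_k/2}+3\sigma .
$$
Here $|b_k|\le3$ always, and $b_k\le-\frac14$ when $s_k\le\frac14$. By independence,
$$
\mathbb E\,u_S(\theta-h)\le u_S(\theta)\exp\Big(\tfrac12\sum_{k\in S}v_kb_k+n\eta\tau\Big). \tag{C2}
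$$

*Comparing the noise in different coordinates.* Because $H$ is diagonal, $M=(1-q_k)m_0+q_km_1$ with $m_0,m_1\ge0$ independent of $\theta_k$. Moreover $M_k=(m_0+m_1)/2$. Since $s_k=4q_k(1-q_k)$, this gives
$$
\tfrac12s_kM_k\le M\le2M_k .
$$
So $M_k\ge M/2$ for every $k$, and $M_k\le8M$ when $s_k>\frac14$.

*Two cases.* If at most $|S|/200$ indices $k\in S$ have $s_k>\frac14$, then
$$
\sum_{k\in S}M_kb_k\le M|S|\left(-\frac{199}{200}\cdot\frac18+\frac{24}{200}\right)\le0 .
$$
By (C1), the exponent in (C2) is then at most $n(\eta\tau+\tau^2)$.

Otherwise $u_S\le(7/8)^{|S|/200}$, while $\frac12\sum_{k\in S}v_kb_k\le10^{-4}|S|$. The right side of (C2) is then at most $e^{-|S|/2000}e^{n\eta\tau}\le\zeta^2e^{n\eta\tau}$.

Since $u_S\le\zeta$ and $\tau=2J\zeta$, both cases give
$$
\mathbb E\,u_S(\theta-h)\le u_S(\theta)+\mathrm{poly}(n)\,\zeta^2 .
$$
Initially $\mathbb Eu_S=(3/4)^{|S|}\le\zeta^2$. The stopped process therefore has $\mathbb Eu_S\le(T+1)\,\mathrm{poly}(n)\,\zeta^2$ at time $T$. Markov's inequality and a union bound over the $J$ terms finish the proof. ∎

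## Appendix D: The sample mean with an arbitrary POVM

**Theorem 3 (formal).** *There are absolute constants $c_0,C_0>0$ with the following property. Let each angle $\theta_k$ occur in exactly one gate $e^{-i\theta_kG_k/2}$, with $G_k$ Hermitian and $G_k^2=\mathbb 1$, and let all other operations be fixed channels. Take a POVM with any finite number of outcomes and labels in $[-1,1]$. Suppose that, for uniform $\theta$ and some $v\in(0,1]$,*
$$
\operatorname{Var}_\theta[L]\le\beta,\qquad\Pr_\theta[V<v]\le\beta .
$$
*Put $m=\lceil C_0v^{-1}\log(2p/v)\rceil$ and $\tau=\eta^2N^{-3/2}$. If $\sigma\le c_0p^{-6}m^{-7}$, then training with the sample mean satisfies, for every $T$,*
$$
\Pr\left[\,|L(\theta^{(t)})-\bar L|>\tau\text{ for some }t\le T\,\right]\le24\,p\,(T+1)\,\tau^{-2}\sqrt\beta .
$$

*Proof.* Norms and inner products are those of $L^2(\mathbb T^p)$ with the uniform probability measure. The functions $L$ and $M$ are trigonometric polynomials of degree at most one in each angle. In particular $M_k$ does not depend on $\theta_k$, as in Eq. (2).

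Let $\Omega$ be the set of $\theta$ such that $|L-\bar L|\le\tau$ and $M\ge v/4$ hold at $\theta$ and at all its shifts. Let $\mu_t$ be the law of $\theta^{(t)}$ restricted to the event that all earlier iterates lie in $\Omega$. It suffices to prove
$$
\mu_t(\Omega^c)\le24\,p\,\tau^{-2}\sqrt\beta\qquad\text{for every }t. \tag{D1}
$$
We do this by showing that a slightly smoothed version of $\mu_t$ has bounded norm at all times.

*(1) Smoothing.* Put $r=1/(4m^2p)$. Let $\mathcal K$ be the product Poisson kernel, with Fourier coefficients $e^{-r|\omega|_1}$ for $\omega\in\mathbb Z^p$. Each factor is the periodization of
$$
\frac{2r}{r^2+t^2}=2\operatorname{Re}\frac1{r-it}.
$$
The $j$th derivative of this function is at most $j!\,r^{-j}$ times the function in absolute value. Hence, for $h\in\mathbb R^p$,
$$
|(h\cdot\nabla)^j\mathcal K|\le j!\,(|h|_1/r)^j\,\mathcal K,\qquad \mathcal K(y+h)\le e^{|h|_1/r}\mathcal K(y). \tag{D2}
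$$

Define $D_k=M_k/4\in[0,1]$ and
$$
A_k=D_k+(1-D_k)^m .
$$
Bernoulli's inequality gives $1/m\le A_k\le1$ everywhere. The function $A_k$ does not depend on $\theta_k$, and its frequencies satisfy $|\omega|_1\le mp$. On $\Omega$ we have $D_k\ge v/16$, so $|A_k-D_k|\le e^{-mv/16}$ there.

*(2) One step of the algorithm.* Fix $\theta\in\Omega$. Since $\eta\tau=\sigma^3$ and $\tau\le\sigma^2$, (C1) gives
$$
|\mathbb Eh_k|\le\sigma^3,\qquad\left|\tfrac12v_k-\sigma^2A_k(\theta)\right|\le\sigma^2\left(e^{-mv/16}+\sigma^4\right).
$$
Hoeffding's inequality gives $\Pr[|h_k-\mathbb Eh_k|>u\sigma]\le2e^{-u^2}$. The function $u^3e^u$ is convex on $u\ge0$, and $p\sigma/r\le1$. Therefore
$$
\mathbb E\left[(|h|_1/r)^3e^{|h|_1/r}\right]\le\max_k\mathbb E\left[(p|h_k|/r)^3e^{p|h_k|/r}\right]=O\left((p\sigma/r)^3\right).
$$
Expand $\mathcal K$ to second order, using (D2) and the independence of the $h_k$. For every $y$ this gives
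$$
\mathbb E\,\mathcal K(y-\theta+h)\le(1+\epsilon)\,\mathcal K(y-\theta)+\sigma^2\sum_kA_k(\theta)\,\partial_k^2\mathcal K(y-\theta), \tag{D3}
$$
where
$$
\epsilon=O\left((p\sigma/r)^3+p\sigma^2r^{-2}e^{-mv/16}\right)=\frac{\sigma^2}{m}\,O\left(m^7p^6\sigma+m^5p^3e^{-mv/16}\right).
$$
The terms that involve $\mathbb Eh_k$ are $O(p\sigma^3/r)$ and are included in the first term of $\epsilon$. Taking $C_0$ large and $c_0$ small ensures that
$$
3\epsilon+4p^2\sigma^4r^{-4}\le\frac{\sigma^2}{2m}. \tag{D4}
$$

Let $\mu$ be the restriction of $\mu_t$ to $\Omega$, and put
$$
\nu=\mathcal K*\mu,\qquad\psi=\sum_k\partial_k^2\left[\mathcal K*(A_k\mu)\right].
$$
Integrating (D3) against $\mu$, and using (D2) to bound $\psi$, gives
$$
0\le\mathcal K*\mu_{t+1}\le(1+\epsilon)\nu+\sigma^2\psi,\qquad|\psi|\le2pr^{-2}\nu. \tag{D5}
$$

*(3) Dissipation.* We claim that
$$
\langle\nu,\psi\rangle\le-\frac1{2m}\|\nabla\nu\|^2. \tag{D6}
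$$
We use exponential conjugation in frequency space, in the manner of Combes and Thomas [17]. For complex $z$, let $B_k(z)$ be the operator whose matrix in the Fourier basis is
$$
\hat A_k(\omega-\omega')\,e^{iz(|\omega|_1-|\omega'|_1)} .
$$
Then $\mathcal K*(A_k\mu)=B_k(ir)\nu$. Because $A_k$ does not depend on $\theta_k$, the operator $B_k(z)$ commutes with $\partial_k$.

As a function of $z$, it is a trigonometric polynomial of degree at most $mp$ with bounded operator coefficients. For real $z$ it is unitarily equivalent to multiplication by $A_k$, so its norm is at most one. Bernstein's inequality states that a trigonometric polynomial of degree $D$ that is bounded by one has $j$th derivative bounded by $D^j$. Apply this to matrix elements and sum the Taylor series at zero:
$$
\|B_k(ir)-B_k(0)\|\le e^{rmp}-1\le\frac1{2m}.
$$
Since $B_k(0)=A_k\ge1/m$, integration by parts gives
$$
\langle\nu,\psi\rangle=-\sum_k\langle\partial_k\nu,B_k(ir)\,\partial_k\nu\rangle\le-\frac1{2m}\sum_k\|\partial_k\nu\|^2 .
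$$
This is (D6).

The Poincaré inequality on the torus gives $\|\nabla\nu\|^2\ge\|\nu\|^2-1$, because $\nu$ has mass at most one. Square (D5), integrate, and use (D4) and (D6):
$$
\|\mathcal K*\mu_{t+1}\|^2\le\Big(1+\frac{\sigma^2}{2m}\Big)\|\nu\|^2-\frac{\sigma^2}m\|\nabla\nu\|^2\le\Big(1-\frac{\sigma^2}{2m}\Big)\|\nu\|^2+\frac{\sigma^2}m .
$$
We have $0\le\nu\le\mathcal K*\mu_t$ and $\mathcal K*\mu_0=1$. By induction,
$$
\|\mathcal K*\mu_t\|^2\le2\qquad\text{for all }t. \tag{D7}
$$

*(4) Removing the smoothing.* Let $\chi=(L-\bar L)^2$. It is nonnegative, has degree at most two in each angle, and satisfies $\|\chi\|^2\le4\beta$.

On trigonometric polynomials of degree at most two in one variable, Poisson smoothing minus $e^{-2r}$ times the identity equals convolution with
$$
(1-e^{-2r})+2(e^{-r}-e^{-2r})\cos t\ \ge\ (1-e^{-r})^2\ \ge\ 0 .
$$
Applying this in each variable in turn gives $\mathcal K*\chi\ge e^{-2rp}\chi\ge e^{-1/2}\chi$. By Markov's inequality, Cauchy–Schwarz and (D7),
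$$
\mu_t\left(|L-\bar L|>\tau\right)\le\tau^{-2}e^{1/2}\langle\chi,\mathcal K*\mu_t\rangle\le5\tau^{-2}\sqrt\beta .
$$

Next, $M$ has degree at most one in each angle and takes values in $[0,4]$. Smoothing one variable preserves these properties and changes the function by at most $2r$. So $\mathcal K*M\le M+2pr\le M+v/4$.

Wherever $M<v/4$, Markov's inequality therefore gives $\mathcal K*\mathbf 1[M<v]\ge\frac12$. The set $\{M<v\}$ is contained in $\{V<v\}$, so it has measure at most $\beta$. Hence
$$
\mu_t(M<v/4)\le2\langle\mathbf 1[M<v],\mathcal K*\mu_t\rangle\le3\sqrt\beta .
$$

Both estimates hold equally for the $2p$ shifted functions. Thus $\mu_t(\Omega^c)\le(2p+1)(5\tau^{-2}+3)\sqrt\beta$, which implies (D1). ∎

## Appendix E: Further examples

As in Appendix B, $n$ is a large power of two and the model has one layer.

### 1. CVaR with many shots and concentrated moments

**Proposition 1 (formal).** *Fix $\gamma\in(0,1)$ and an integer $K\ge1$. There are constants $N_0,c_1>0$ and a family $H$, with $H,\dots,H^K$ all $\frac16$-global, such that the following holds. For all $N\ge N_0$ and $0<\eta\le n^{-15}$, with probability $1-O(1/n)$, some iterate of $\mathrm{CVaR}_\gamma$ training up to step $\lceil n^6/\eta\rceil$ has a shift at which $L\le\bar L-c_1$.*

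*Proof.* Take $K+2$ equally spaced levels, with spacing $e_\circ=2/(K+1)$. Let $U_i$ denote the probability of the lowest $i$ levels, and put $N_\gamma=\lceil\gamma N\rceil$. Counting how many of the lowest $N_\gamma$ labels lie at or below each level gives
$$
F(W)=1-e_\circ\sum_{i=1}^{K+1}\varphi(U_i),\qquad\varphi(u)=\frac{\mathbb E\min\{\mathrm{Bin}(N,u),N_\gamma\}}{N_\gamma}.
$$
The derivative is
$$
\varphi'(u)=\frac{N}{N_\gamma}\Pr[\mathrm{Bin}(N-1,u)<N_\gamma]\in[0,1/\gamma].
$$
As $N\to\infty$ it tends to $\gamma^{-1}\mathbf 1[u<\gamma]$, uniformly outside any neighbourhood of $\gamma$.

Choose $\ell$ with $\alpha<\gamma$. Choose a dyadic law $P$ of full support such that $W(0,0)$ has $U_1<\gamma<U_2$. For a small dyadic constant $\varepsilon>0$, put
$$
\Delta_i=\varepsilon(-1)^i\binom{K+1}{i-1}.
$$
This finite difference annihilates all polynomials of degree at most $K$. So $Q=P+\Delta$ is a law with the same first $K$ moments as $P$, and Lemma 2(a) applies to $H,\dots,H^K$.

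Take $\varepsilon$ and $f_*\in(0,1)$ small enough that $U_1<\gamma<U_2$ holds with a constant margin for every $W(c,f)$ with $f\le f_*$. Now insert (B2) into the formula for $F$. The term $f_k(P-\delta)$ lowers every $U_i$, so its contribution to $\partial_{q_k}F$ is nonnegative. Since $\Delta_1=-\varepsilon$, at good points with $f_k\le f_*$ and for $N\ge N_0$ we obtain
$$
\partial_{q_k}F(W_\theta)\ge\frac{(1-\alpha)\,e_\circ\,\varepsilon}{2\gamma d}-O(n^{-2}).
$$
The constants here, and the Lipschitz constant of $F$, are independent of $N$.

Lemma 3 now yields a good iterate with $f_k>f_*$ for some $k$. One of the two shifts of $\theta_k$ has $q_k\le\frac12$, and hence $f\ge f_*/2$. Lemma 2(c) completes the proof. ∎

### 2. The sample mean at a resonant learning rate

**Proposition 2 (formal).** *There is a $\frac16$-global family with ground energy $-1$ and $\bar L=-\frac12+O(n^{-2})$ such that the following holds. For some $T=O(n^{22})$, training with the sample mean, $N=1$ and $\eta=2\pi$ has $L(\theta^{(T)})\le-1+2n^{-3}$ with probability $1-O(1/n)$.*

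*Proof.* Let $\varepsilon=n^{-16}$. Use (B1) with $\ell=1$, levels $(-1,\,-1+\varepsilon,\,1)$, and
$$
P=\left(\tfrac12,\,0,\,\tfrac12\right),\qquad Q=\left(\tfrac\varepsilon4,\,\tfrac12,\,\tfrac12-\tfrac\varepsilon4\right).
$$
Both laws have mean zero, so Lemma 2 gives the stated properties of $H$.

If the two shifts return the labels $Y^+$ and $Y^-$, then $h_k=\pi(Y^+-Y^-)$. Modulo $2\pi$ this equals
$$
\pi\varepsilon\left(\mathbf 1[Y^+=-1+\varepsilon]-\mathbf 1[Y^-=-1+\varepsilon]\right).
$$
On the torus, the algorithm is therefore Eq. (1) with learning rate $2\pi\varepsilon\le n^{-15}$, and with the indicator of the middle level as its estimator.

For that estimator, $F(W)$ is the probability of the middle level. By (B2), $\partial_{q_k}F(W_\theta)=1/(4d)+O(n^{-2})$ for every data qubit at every good point. The condition on coin qubits follows from Lemma 2(b). Lemma 3 with $f_*=1$ gives the claim. ∎
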